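\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Converses for a Relay Channel with Strictly Causal State: Exact Gaussian Capacity at High Rate with Message Cooperation Only}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay channel is considered in which only the relay observes the state, strictly causally, and the source and relay confer over links of finite capacities $C_{SR}$ and $C_{RS}$. Li, Simeone and Yener gave an achievable rate for this model. For the Gaussian channel with receiver noise, their bounds establish its optimality when the source can pass the entire message to the relay. Here it is shown that their Gaussian rate is the capacity whenever $C_{RS}=0$ and that rate exceeds $C_{SR}$ by at least $1.52$ bits. No other condition is placed on the powers or the noise variance. The converse rests on a new entropy inequality for sums of independent random vectors. For arbitrary link capacities, the same rate is shown to be within $0.085$ bit of the Gaussian capacity, and equal to it when there is no receiver noise. The capacity is also found, for all link capacities, for every discrete channel whose state is determined by the inputs and the output.
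\end{abstract}

\section{Introduction}
A node close to an interferer can measure the interference, but only after it has affected the channel. Such outdated state information does not raise the capacity of a memoryless point-to-point link. With two transmitters it can, because one of them may spend its power on describing past states to the receiver \cite{LS}.

Li, Simeone and Yener \cite{LSY} studied this effect in a relay channel whose source and relay confer in the sense of Willems \cite{Willems}. Their main result is an achievable rate $R_2$, based on noisy network coding \cite{NNC}, with Gaussian version $R_2^G$. They proved it optimal when $C_{SR}$ is large enough to carry the whole message. They also proved it optimal for deterministic channels with a recoverable state, provided that both links are absent or that $C_{RS}$ is large. In the Gaussian model the latter results require zero receiver noise.

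Two later converses are closest to this work. Zaidi and Shamai \cite{ZS} treated a cooperative multiple access channel in which both encoders know the past states. They gave an outer bound that charges for the state description, and found the capacity when the state is a function of the inputs and the output. El Gamal, Gohari and Nair \cite{EGN} strengthened the cut-set bound for relay channels, including those with an i.i.d.\ relay observation. In the main bounds of both papers, the variable that represents the description may depend on the source input, whereas in compress-and-forward it may not. This mismatch is the obstacle to an exact result for noisy channels.

In this work, we establish the following.
\begin{itemize}
\item In the Gaussian model with $C_{RS}=0$, the capacity is $R_2^G$ whenever $R_2^G\ge C_{SR}+1.52$ bits (Proposition~\ref{p:exact}). This is the main result.
\item In the Gaussian model with any $(C_{SR},C_{RS})$, the capacity exceeds $R_2^G$ by less than $0.085$ bit. Without receiver noise the two coincide (Proposition~\ref{p:gap}).
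\item For discrete channels whose state is a function of the inputs and the output, $R_2$ is the capacity for every $(C_{SR},C_{RS})$ (Proposition~\ref{p:rec}).
\end{itemize}
The last two results adapt the converse of \cite{EGN} to interactive conferencing. The first uses the independence of the source and relay signals in $n$ dimensions, through Lemma~\ref{l:ind}.

The functional in that lemma is of the type that arises for the Gaussian Z-interference channel. There, Gaussian optimality was conjectured by Costa, Nair, Ng and Wang \cite{CNNW}, a partial result was obtained in \cite{GNN}, and Liu \cite{Liu} showed that the conjecture fails for some parameters. Lemma~\ref{l:ind} proves Gaussian optimality of our functional in an explicit parameter region, in every dimension. Its proof uses the projection argument of Stam and Blachman \cite{Stam,Blachman}. It also uses a genie with correlated noise, as in \cite{AV}, and a negatively correlated noise pair, as in multiple description coding \cite{Ozarow}.

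Section~\ref{s:model} gives the model, and Section~\ref{s:bound} the new upper bound. Sections~\ref{s:special} and~\ref{s:sum} draw its consequences for discrete channels. Section~\ref{s:gauss} treats the Gaussian model. The entropy inequalities are proved in the appendices.

Logarithms are natural, and numerical values are converted to bits. We write $\C(x)=\frac12\log(1+x)$, $x^i=(x_1,\dots,x_i)$ and $x_i^n=(x_i,\dots,x_n)$.

\section{System Model}\label{s:model}
The model is that of \cite{LSY}. A memoryless channel $p(y|s,x,x_R)$ has source input $X$, relay input $X_R$ and an i.i.d.\ state $S$. The message $W$ is uniform and independent of the states. At time $i=1,\dots,n$:
\begin{enumerate}
\item the source sends the relay a symbol $T_{SR,i}$, a function of $(W,T_{RS}^{i-1})$;
\item the relay sends the source a symbol $T_{RS,i}$, a function of $(S^{i-1},T_{SR}^{i-1})$;
\item the input $X_i$ is a function of $(W,T_{RS}^i)$, and $X_{R,i}$ is a function of $(S^{i-1},T_{SR}^i)$.
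\end{enumerate}
The conferencing alphabets obey $\sum_i\log|\mathcal T_{SR,i}|\le nC_{SR}$ and $\sum_i\log|\mathcal T_{RS,i}|\le nC_{RS}$. The destination estimates $W$ from $Y^n$. The capacity $C$ is the supremum of the rates attainable with vanishing average error probability.

For a given code, put $R_n=\frac1nI(W;Y^n)$. By Fano's inequality, any bound on $R_n$ that holds for all codes is a bound on $C$.

\section{Achievable Rate and Upper Bound}\label{s:bound}
\subsection{The Known Achievable Rate}
For finite alphabets, \cite[Proposition 2]{LSY} states that $C\ge R_2$. After use of the chain rule, this rate reads
\begin{align}\label{e:R2}
R_2=\sup\min\left(\begin{array}{l}
I(X;Y|U,X_R,V)+C_{SR},\\
I(X,X_R;Y)-I(V;S|U,X,X_R,Y),\\
I(X,X_R;Y|U)-I(V;S|U,X,X_R,Y)+C_{SR}+C_{RS}
\end{array}\right),
\end{align}
where the supremum is over $p(s)p(u)p(x|u)p(x_R|u)p(v|s,x_R,u)p(y|s,x,x_R)$.

\subsection{An Upper Bound}
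Unlike the upper bound in \cite{LSY}, the following one depends on both link capacities.

\begin{proposition}\label{p:upper}
For finite alphabets,
\begin{align}\label{e:upper}
C\le\sup\min\left(\begin{array}{l}
I(X;Y|U,X_R,V)-I(X;S|U,X_R,V)+C_{SR},\\
I(X,X_R;Y)-I(V;S|U,X,X_R,Y),\\
I(X,X_R;Y|U)-I(V;S|U,X,X_R,Y)+C_{SR}+C_{RS}
\end{array}\right),
\end{align}
where the supremum is over $p(s)p(u)p(x|u)p(x_R|u)p(v|s,x,x_R,u)p(y|s,x,x_R)$.
\end{proposition}

\begin{IEEEproof}
Fix a code and let
\[
U_i=(T_{SR}^i,T_{RS}^i),\qquad V_i=(S^{i-1},T_{SR}^i,Y_{i+1}^n).
\]
The triple $(U_i,X_i,X_{R,i})$ is a function of $(W,S^{i-1})$, so it is independent of $S_i$. The pair $(U_i,X_{R,i})$ is a function of $V_i$.

Each event $\{U_i=u\}$ is the intersection of a condition on $W$ and a condition on $S^{i-1}$. Hence $W$ and $S^{i-1}$ are independent given $U_i$, and so are $X_i$ and $X_{R,i}$. Since no output is fed back, $Y_i$ is independent of $(W,V_i)$ given $(X_i,X_{R,i},S_i)$.

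For the first term, let $\Phi_i=I(W;S^{i-1},T_{SR}^{i-1},Y_i^n)$. Then $\Phi_1=nR_n$ and $\Phi_{n+1}\le nC_{SR}$. Moreover, $\Phi_i\le I(W;V_i,Y_i)$ and $\Phi_{i+1}=I(W;V_i,S_i)$, so
\begin{align*}
\Phi_i-\Phi_{i+1}&\le I(W;Y_i|V_i)-I(W;S_i|V_i)\\
&\le I(X_i;Y_i|V_i)-I(X_i;S_i|V_i).
\end{align*}
The last step holds because $X_i$ is a function of $(W,V_i)$ and $I(W;Y_i|V_i,X_i)\le I(W;S_i|V_i,X_i)$.

For the other two terms, write $nR_n=I(W,S^n;Y^n)-I(S^n;Y^n|W)$. We have
\begin{align*}
I(S^n;Y^n|W)&=\sum_iI(S_i;W,S^{i-1},Y^n)\ge\sum_iI(S_i;V_i,X_i,Y_i),\\
I(W,S^n;Y^n)&\le\sum_iI(X_i,X_{R,i},S_i;Y_i),\\
I(W,S^n;Y^n)&\le H(U_n)+\sum_iI(X_i,X_{R,i},S_i;Y_i|U_i).
\end{align*}
The last line uses $H(Y^n)\le H(U_n)+\sum_iH(Y_i|U_i)$. Also, $H(U_n)\le n(C_{SR}+C_{RS})$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U=(U_J,J)$, $V=(V_J,J)$, $X=X_J$, and similarly for $X_R$, $S$ and $Y$. Then
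\begin{align}
R_n&\le I(X;Y|V)-I(X;S|V)+C_{SR},\label{e:a}\\
R_n&\le I(X,X_R,S;Y)-I(S;V,X,Y),\label{e:b}\\
R_n&\le I(X,X_R,S;Y|U)-I(S;V,X,Y)+C_{SR}+C_{RS}.\label{e:c}
\end{align}
Finally, $V$ determines $(U,X_R)$, so that
\[
I(S;V,X,Y)=I(S;Y|X,X_R)+I(V;S|U,X,X_R,Y).
\]
Substitution gives \eqref{e:upper}.
\end{IEEEproof}

\begin{remark}\label{r:cont}
The choice of $V_i$ and the first two terms follow \cite[Theorem 1]{EGN}, and the choice of $U_i$ follows \cite{Willems}. Inequalities \eqref{e:a}--\eqref{e:c} also hold for the Gaussian model with positive noise variance. There, output entropies are read as differential entropies, and every mutual information in the proof is finite.
\end{remark}

\section{A Special Case and Its Capacity}\label{s:special}
We call the state \emph{recoverable} if $H(S|X,X_R,Y)=0$ for every input law $p(x,x_R)$.

\begin{proposition}\label{p:rec}
For finite alphabets, a recoverable state, and all $C_{SR},C_{RS}\ge0$,
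\begin{align}\label{e:rec}
C=R_2=\sup_{p(u)p(x|u)p(x_R|u)}\min\left(\begin{array}{l}
I(X;Y|U,X_R,S)+C_{SR},\\
I(X,X_R;Y),\\
I(X,X_R;Y|U)+C_{SR}+C_{RS}
\end{array}\right).
\end{align}
\end{proposition}

\begin{IEEEproof}
Recoverability gives $I(V;S|U,X,X_R,Y)=0$. Achievability follows from \eqref{e:R2} with $V=S$. For the converse, apply \eqref{e:upper} together with
\[
I(X;Y|U,X_R,V)-I(X;S|U,X_R,V)\le I(X;Y|U,X_R,V,S)\le I(X;Y|U,X_R,S).
\]
The second inequality holds because $Y$ depends on $(U,V)$ only through $(X,X_R,S)$.
\end{IEEEproof}

\begin{remark}
Propositions 5 and 7 of \cite{LSY} assume in addition that the channel is deterministic, that $C_{SR}=0$, and that $C_{RS}$ is zero or large. The corresponding result in \cite{ZS} gives the past states to both encoders.
\end{remark}

\section{Allocation of a Fixed Total Conferencing Capacity}\label{s:sum}
When $C_{SR}+C_{RS}$ is fixed, $R_2$ is largest at $C_{RS}=0$ \cite[Proposition 8]{LSY}. For recoverable states this now becomes a statement about all codes.

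\begin{corollary}
Under the assumptions of Proposition~\ref{p:rec}, the capacity for fixed $C_{SR}+C_{RS}$ is maximized by $C_{RS}=0$.
\end{corollary}
\begin{IEEEproof}
Only the first term of \eqref{e:rec} depends on the split, and it increases with $C_{SR}$.
\end{IEEEproof}

\section{Gaussian Model}\label{s:gauss}
Now let
\[
Y_i=X_i+X_{R,i}+S_i+Z_i,
\]
where $S_i\sim\mathcal N(0,P_S)$ and $Z_i\sim\mathcal N(0,N_0)$ are independent i.i.d.\ sequences and $P_S>0$. The expected average powers of the source and relay are at most $P$ and $P_R$.

\subsection{Achievable Rate}
For $0\le Q\le P$, define
\begin{align}\label{e:g}
g(Q)=\max_{0\le\beta\le1}\min\left(\begin{array}{l}
\frac12\log\dfrac{P+P_R+2\sqrt{\beta(P-Q)P_R}+P_S+N_0}{P_S},\\[2mm]
\frac12\log\dfrac{Q+(1-\beta)P_R+P_S+N_0}{P_S}+C_{SR}+C_{RS}
\end{array}\right).
\end{align}
Both entries are continuous and jointly concave in $(Q,\beta)$. Hence $g$ is continuous and concave. By \cite[Proposition 10]{LSY}, $C\ge R_2^G$, where
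\begin{align}\label{e:RG}
R_2^G=\sup_{0\le Q\le P,\ 0<D\le P_S}\min\left(C_{SR}+\C\Big(\frac{Q}{N_0+D}\Big),\ g(Q)-\C\Big(\frac{N_0}{D}\Big)\right).
\end{align}
In the notation of \cite{LSY}, $Q=(1-\alpha)P$ is the private power of the source, and $D=P_SP_Q/(P_S+P_Q)$ is the distortion of the state description.

\subsection{Two Entropy Inequalities}
In both lemmas, $X$ and $G$ are random vectors in $\mathbb R^n$ with finite second moments, $V$ is a random vector, and $h(G|X,V)$ is finite. The noise $Z\sim\mathcal N(0,N_0I)$, with $N_0>0$, is independent of $(X,G,V)$. We put
\begin{align}\label{e:QD}
Q=\tfrac1n\E\|X\|^2,\qquad \Delta=\tfrac1n\big[h(G+Z|X,V)-h(G|X,V)\big].
\end{align}

\begin{lemma}\label{l:ind}
Let $X$ and $G$ be independent given $V$. Let $Q_0,D>0$ and $s=Q_0+D+N_0$ satisfy
\begin{align}\label{e:region}
Q_0\ge3(D+N_0),\qquad 3s^2\ge28\,Q_0D.
\end{align}
Then
\begin{align}\label{e:tangent}
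\tfrac1nI(X;X+G+Z|V)\le\C\Big(\frac{Q_0}{N_0+D}\Big)+\frac{Q-Q_0}{2s}+\frac{Q_0D}{N_0s}\Big(\Delta-\C\Big(\frac{N_0}{D}\Big)\Big).
\end{align}
\end{lemma}

Equality holds for constant $V$, $X\sim\mathcal N(0,Q_0I)$ and $G\sim\mathcal N(0,DI)$. The power of $G$ does not appear in \eqref{e:tangent}. This matters because $G$ will contain the relay's codeword, which may be strong and yet decodable.

\begin{lemma}\label{l:dep}
Let $X$, $G$ and $V$ be arbitrarily dependent. If $D,r>0$ satisfy $\Delta=\C(N_0/D)$ and $D=(Q+N_0)/r+Q/r^2$, then
\[
\tfrac1n\big[h(X+G+Z|V)-h(G|V)\big]\le\C(r).
\]
\end{lemma}

The proofs are in Appendices~\ref{a:ind} and~\ref{a:dep}.

\subsection{Capacity Results}
We use the following moment bound twice. Suppose that $X$ and $X_R$ are scalars that satisfy the power constraints and are independent given $U$, and that $(S,Z)$ is independent of $(U,X,X_R)$. Write $\E\,\mathrm{Var}(X|U)=Q$ and $\E\,\mathrm{Var}(X_R|U)=(1-\beta)P_R$. Then
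\[
\E[XX_R]=\E\big[\E[X|U]\,\E[X_R|U]\big]\le\sqrt{\beta(P-Q)P_R},
\]
and $\E\,\mathrm{Var}(Y|U)=Q+(1-\beta)P_R+P_S+N_0$. Since the Gaussian law maximizes entropy for a given second moment,
\begin{align}\label{e:moment}
\min\big(h(Y),\ h(Y|U)+C_{SR}+C_{RS}\big)-h(S)\le g(Q).
\end{align}
We also use the conditional entropy power inequality \cite{EK}. In the notation of \eqref{e:QD}, it gives
\begin{align}\label{e:epi}
\Delta\ge\C(N_0/P_S)\quad\text{whenever}\quad \tfrac1nh(G|X,V)\le\tfrac12\log(2\pi eP_S).
\end{align}

We first consider message cooperation only.

\begin{proposition}\label{p:exact}
Let $C_{RS}=0$ and $N_0>0$. If
\begin{align}\label{e:hyp}
R_2^G\ge C_{SR}+\C(7.2),
\end{align}
then $C=R_2^G$. Here $\C(7.2)<1.52$ bits. If $3P_S\le4N_0$, then $\C(7.2)$ may be replaced by $\C(3)=1$ bit.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: the operating point.} Substitute $\Delta=\C(N_0/D)$ in \eqref{e:RG}. This gives
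\begin{align}\label{e:RG2}
R_2^G=\max_{(Q,\Delta)\in\mathcal K}\min\big(C_{SR}+f(Q,\Delta),\ g(Q)-\Delta\big),
\end{align}
where
\[
f(Q,\Delta)=\C\big(Q(1-e^{-2\Delta})/N_0\big),\qquad \mathcal K=[0,P]\times[\C(N_0/P_S),\infty).
\]
The maximum is attained, since the objective is continuous and tends to $-\infty$ as $\Delta\to\infty$. Let $(Q_0,\Delta_0)$ be a maximizer. Define $D$ by $\Delta_0=\C(N_0/D)$, and put $x=Q_0/(N_0+D)$ and $s=Q_0+D+N_0$.

Since $\C(x)\ge R_2^G-C_{SR}$, assumption \eqref{e:hyp} gives $x\ge7.2$. The function $(1+x)^2/x$ increases for $x\ge1$, so
\[
\frac{s^2}{Q_0}=\frac{(1+x)^2}{x}(N_0+D)\ge\frac{8.2^2}{7.2}D>\frac{28}{3}D.
\]
Under the alternative assumption, $x\ge3$ and $N_0+D\ge7D/4$. Then $s^2/Q_0\ge\frac{16}{3}\cdot\frac74D=\frac{28}{3}D$. In both cases \eqref{e:region} holds.

Denote the right side of \eqref{e:tangent} by $L(Q,\Delta)$. Differentiation shows that $L$ is the tangent plane of $f$ at $(Q_0,\Delta_0)$.

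\emph{Step 2: bounds for an arbitrary code.} Since $C_{RS}=0$, both $X^n$ and $T=T_{SR}^n$ are functions of $W$. The vector $G=X_R^n+S^n$ is a function of $(T,S^n)$, so it is independent of $W$ given $T$.

Given $T$, strict causality implies that $G^{i-1}$ and $S^{i-1}$ determine each other and determine $X_{R,i}$. Thus $h(G_i|G^{i-1},T)=h(S_i)$, and $h(G|T)=h(S^n)$.

Define $(Q,\Delta)$ by \eqref{e:QD} with $V=T$ and $X=X^n-\E[X^n|T]$. By \eqref{e:epi}, $(Q,\Delta)\in\mathcal K$. Lemma~\ref{l:ind} gives
\begin{align}\label{e:one}
R_n\le\tfrac1nH(T)+\tfrac1nI(X^n;Y^n|T)\le C_{SR}+L(Q,\Delta).
\end{align}
Furthermore,
\[
h(Y^n|W)=h(G+Z^n|T)=h(S^n)+n\Delta,
\]
while $h(Y^n)\le\sum_ih(Y_i)$ and $h(Y^n)\le nC_{SR}+\sum_ih(Y_i|T)$. Apply \eqref{e:moment} at a uniformly random time $J$, with $U=(T,J)$. This yields
\begin{align}\label{e:two}
R_n\le g(Q)-\Delta.
\end{align}

\emph{Step 3: comparison.} Suppose that $R_n>R_2^G$, and consider the point $(1-\lambda)(Q_0,\Delta_0)+\lambda(Q,\Delta)\in\mathcal K$. By \eqref{e:two} and concavity of $g$, the second entry in \eqref{e:RG2} at this point is at least $R_2^G+\lambda(R_n-R_2^G)$. By \eqref{e:one} and tangency, the first entry is at least $R_2^G+\lambda(R_n-R_2^G)-o(\lambda)$. For small $\lambda>0$ both exceed $R_2^G$, which contradicts \eqref{e:RG2}. Hence $R_n\le R_2^G$.
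\end{IEEEproof}

Without conferencing, the capacity has a closed form.

\begin{corollary}\label{c:zero}
Let $C_{SR}=C_{RS}=0$ and $N_0>0$. Then
\[
C=\C\left(\frac{P(P+P_R+N_0)}{N_0(P+P_R+N_0)+P_S(P+N_0)}\right)
\]
whenever the argument of $\C$ is at least $7.2$.
\end{corollary}
\begin{IEEEproof}
Here $g(Q)=\C((Q+P_R+N_0)/P_S)$, so $Q=P$ is optimal in \eqref{e:RG}. One entry decreases in $D$ and the other increases. They are equal at $D=P_S(P+N_0)/(P+P_R+N_0)$. Now apply Proposition~\ref{p:exact}.
\end{IEEEproof}

Next, we allow both links and arbitrary interaction over them.

\begin{proposition}\label{p:gap}
Let $P,P_S>0$ and $P_R,C_{SR},C_{RS}\ge0$ be arbitrary.
\begin{enumerate}
\item If $N_0=0$, then $C=R_2^G=\max_{0\le Q\le P}g(Q)$.
\item If $N_0>0$, then
\[
0\le C-R_2^G\le\C\Big(\min\big\{\tfrac18,\ \tfrac14e^{-2(R_2^G-C_{SR})}\big\}\Big)<0.085\text{ bit}.
\]
\end{enumerate}
\end{proposition}

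\begin{IEEEproof}
Take $U_i$, $U$ and $V$ from the proof of Proposition~\ref{p:upper}, and let $Q=\E\,\mathrm{Var}(X|U)$.

1) Given $W$, the sequences $Y^{i-1}$ and $S^{i-1}$ determine each other and determine both inputs at time $i$. Hence $h(Y^n|W)=h(S^n)$. Also, $h(Y^n)$ is at most $\sum_ih(Y_i)$ and at most $H(U_n)+\sum_ih(Y_i|U_i)$. So \eqref{e:moment} gives $R_n\le g(Q)$. In the other direction, letting $D\to0$ in \eqref{e:RG} gives $R_2^G\ge g(Q')$ for every $Q'\in(0,P]$, and $g$ is continuous.

2) We evaluate \eqref{e:a}--\eqref{e:c}; see Remark~\ref{r:cont}. The noise $Z$ is independent of $(V,X,S)$. Put
\[
\tilde X=X-\E[X|U],\qquad \Delta=h(S+Z|X,V)-h(S|X,V).
\]
These entropies are finite because $I(S;V,X,Y)$ is finite. Since $V$ determines $(U,X_R)$,
\begin{align*}
I(X;Y|V)-I(X;S|V)&=h(\tilde X+S+Z|V)-h(S|V)-\Delta,\\
I(S;V,X,Y)&=h(S)-h(Z)+\Delta.
\end{align*}
By \eqref{e:epi}, $\Delta=\C(N_0/D)$ for some $D\in(0,P_S]$. Let $r>0$ solve $D=(Q+N_0)/r+Q/r^2$. Lemma~\ref{l:dep}, applied to $(\tilde X,S,V)$, and \eqref{e:moment} give
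\begin{align}\label{e:up}
R_n\le\min\big(C_{SR}+\C(r),\,g(Q)\big)-\C(N_0/D).
\end{align}
Now evaluate \eqref{e:RG} at the same $Q$ and at $D_1=(Q+N_0)/r\le D$. This gives
\begin{align}\label{e:low}
R_2^G\ge\min\big(C_{SR}+\C(r),\,g(Q)\big)-\C(N_0/D_1).
\end{align}
Put $\nu=N_0/(Q+N_0)$, $a=r\nu$ and $b=1-\nu$. Then
\[
1+\frac{N_0}{D_1}=1+a,\qquad 1+\frac{N_0}{D}=\frac{(1+r)(a+b)}{r+b}.
\]
Subtracting \eqref{e:low} from \eqref{e:up}, we obtain $R_n-R_2^G\le\C(\gamma)$, where
\[
\gamma=\frac{ab}{(1+r)(a+b)}\le\frac{ab}{2\sqrt r\cdot2\sqrt{ab}}=\frac{\sqrt{\nu(1-\nu)}}{4}\le\frac18 .
\]
Inequality \eqref{e:up} also gives $e^{2(R_n-C_{SR})}\le(r+b)/(a+b)\le(1+r)/(a+b)$. Therefore
\[
\gamma\,e^{2(R_n-C_{SR})}\le\frac{ab}{(a+b)^2}\le\frac14 .
\]
So either $R_n\le R_2^G$, or $\gamma\le\frac14e^{-2(R_2^G-C_{SR})}$. The claim follows in both cases.
\end{IEEEproof}

\subsection{Numerical Example and Discussion}
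Let $P=P_R=15$, $P_S=N_0=1$ and $C_{RS}=0$. The choice $Q=P$, $D=P_S$ shows that $R_2^G\ge\min(C_{SR}+\C(7.5),\,2\text{ bits})$. Hence Proposition~\ref{p:exact} determines the capacity for all $C_{SR}\le0.48$ bit. At $C_{SR}=0$, Corollary~\ref{c:zero} gives $C=\frac12\log_2\frac{512}{47}\approx1.723$ bits. The upper bound of \cite{LSY} is then $2$ bits, and ignoring the state yields $1.544$ bits.

\begin{remark}
Condition \eqref{e:hyp} cannot be dropped. Let $C_{SR}=C_{RS}=0$ and $P_R,N_0>0$. As $P\to0$,
\[
R_2^G/P\to\frac{1}{2(N_0+D_*)},\qquad D_*=\frac{P_SN_0}{P_R+N_0}>0.
\]
Suppose instead that the source transmits alone during a fraction $\tau$ of the time. In the remaining time the relay describes the corresponding states, with a distortion $D_\tau$ that does not depend on $P$ and vanishes as $\tau\to0$. This achieves $\tau\C\big(P/(\tau(N_0+D_\tau))\big)$. If $D_\tau<D_*$, that rate exceeds $R_2^G$ for all small $P$.
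\end{remark}

\begin{remark}
Lemma~\ref{l:ind} also gives boundary points for the Z-interference channel $Y_1=X_1+Z_1$, $Y_2=aX_1+X_2+Z_2$, with unit noise variances, $0<a<1$ and powers $P_1,P_2$. Take $X=X_2^n$, $G=aY_1^n$ and $N_0=1-a^2$. The normalized mutual informations $I_1,I_2$ of the two users satisfy
\[
I_1+I_2\le\tfrac12\log\frac{1+a^2P_1+P_2}{a^2}-\Delta.
\]
If \eqref{e:region} holds with $Q_0=P_2$, then $I_2$ is also bounded by \eqref{e:tangent}. For $a^2\le D\le a^2(1+P_1)$, Gaussian superposition coding with private power $D/a^2-1$ attains both bounds at $\Delta=\C(N_0/D)$. Its rate pair therefore maximizes a weighted sum rate over the capacity region. This claim is confined to the region \eqref{e:region}. A counterexample to the general optimality of Gaussian Han--Kobayashi coding is reported in \cite{HKcounter}.
\end{remark}

\section{Conclusion}
We have shown that the rate of Li, Simeone and Yener is the capacity of the noisy Gaussian channel with message cooperation only, provided that it exceeds $C_{SR}$ by $1.52$ bits. For arbitrary link capacities, it is within $0.085$ bit of the Gaussian capacity. It is exact for all link capacities when the Gaussian channel has no receiver noise, or when a discrete channel has a recoverable state. For $N_0>0$, we have not determined the exact capacity when $C_{RS}>0$, or when the rate lies below the threshold of Proposition~\ref{p:exact}.

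\appendices
\section{A Differential Inequality}\label{a:path}
Both lemmas follow by varying the amplitude of $X$ and the noise variance together. Let $Z_t\sim\mathcal N(0,tI)$ be independent of $(X,G,V)$. The \emph{score} of a random vector is the gradient of its log-density, evaluated at that vector. Conditional scores are defined through conditional densities. We use three standard facts.
\begin{itemize}
\item[(F1)] For $t>0$, the entropy $h(cX+G+Z_t|V)$ is continuously differentiable in $(c,t)$. Its partial derivatives are $-\E\langle X,\rho\rangle$ and $\frac12\E\|\rho\|^2$, where $\rho$ is the score of $cX+G+Z_t$ given $V$. These are the gradient formula for linear Gaussian channels \cite{PV} and de Bruijn's identity \cite{Stam,Barron}. Averaging over $V$ is justified because the Fisher information is at most $n/t$ for each value of $V$.
\item[(F2)] For independent $A,B$ and real $\lambda$, Fisher information satisfies $\mathsf J(A+B)\le\lambda^2\mathsf J(A)+(1-\lambda)^2\mathsf J(B)$ \cite{Stam,Blachman}.
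\item[(F3)] If $A_m\to A$ in mean square, then $\limsup_m h(A_m|V)\le h(A|V)$. This follows from lower semicontinuity of relative entropy with respect to the product of a Gaussian law and the law of $V$.
\end{itemize}

Put $\mathsf h(t)=\frac1nh(G+Z_t|X,V)$. Let $nj(t)$ be the Fisher information of $G+Z_t$ given $(X,V)$, averaged over $(X,V)$. Then $\mathsf h'(t)=j(t)/2$. By (F3) and $\mathsf h(t)\ge\mathsf h(0)$, the function $\mathsf h$ is continuous at $0$.

Fix $D>0$ and change variables to $w=1/(D+t)\in(0,1/D]$. Define
\begin{align}\label{e:theta}
\Psi(w)=\mathsf h(t)-\tfrac12\log\frac{2\pi e}{w},\qquad \theta(w)=\frac{j(t)}{w^2}-\frac1w .
\end{align}
Then $\Psi'=-\theta/2$ on $(0,1/D)$.

The function $\theta$ is nondecreasing. Indeed, for $0<t'<t$, fact (F2) with $\lambda=(D+t')/(D+t)$ gives
\[
(D+t)^2j(t)\le(D+t')^2j(t')+t-t'.
\]
Since $\Psi$ is continuous at $1/D$, the function $\theta$ is integrable there. Let $w_0=1/(D+N_0)$, and let $\bar\theta$ be the mean of $\theta$ over $[w_0,1/D]$. Then
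\begin{align}\label{e:mean}
\Delta-\C\Big(\frac{N_0}{D}\Big)=\Psi(w_0)-\Psi(1/D)=\frac{N_0\,\bar\theta}{2D(D+N_0)} .
\end{align}

\begin{lemma}\label{l:path}
Let $s>0$ and $Q_0,k\ge0$. Put $t(z)=sz-Q_0z^2-D$, $w(z)=1/(D+t(z))$ and
\[
\phi(z)=\tfrac1nh\big((z-k)X+G+Z_{t(z)}\,\big|\,V\big).
\]
Wherever $z>0$ and $t(z)>0$,
\begin{align}\label{e:path}
\phi'(z)\le\frac1{2z}+\frac{Q-Q_0}{2s}+\frac{\theta(w(z))}{2sz^2}.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\rho$ be the score of $Y=(z-k)X+G+Z_{t(z)}$ given $V$, and let $\tilde\rho$ be its score given $(X,V)$. Then
\[
\E[\tilde\rho|Y,V]=\rho,\qquad \E[\tilde\rho|X,V]=0,\qquad \E\|\tilde\rho\|^2=nj(t(z)).
\]
Put $\mu=1-Q_0z/s$, so that $t'(z)=s(2\mu-1)$. Expanding $\E\|\rho+X/s-\mu\tilde\rho\|^2\ge0$ gives
\[
(2\mu-1)\E\|\rho\|^2-\frac2s\E\langle X,\rho\rangle\le\frac{nQ}{s^2}+n\mu^2j(t(z)).
\]
By (F1), the left side equals $2n\phi'(z)/s$. Since $\mu=1/(szw(z))$, definition \eqref{e:theta} gives
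\[
\phi'(z)\le\frac Q{2s}+\frac{\theta(w(z))+sz-Q_0z^2}{2sz^2},
\]
which is \eqref{e:path}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:ind}}\label{a:ind}
By conditional independence, conditioning on $X$ may be dropped from $\mathsf h$ and $j$. We apply Lemma~\ref{l:path} with $k=0$ and $s=Q_0+D+N_0$. Then $t(1)=N_0$, and the quantity to be bounded is $\phi(1)-\mathsf h(N_0)$.

Put $m=Q_0/s^2$ and
\[
z_1=\frac{s}{2Q_0},\qquad z_2=\frac{3s}{4Q_0},
\]
\[
w_1=w(z_1)=4m,\qquad w_2=w(z_2)=\frac{16m}{3},\qquad w_3=w_1+w_2=\frac{28m}{3}.
\]
The two conditions in \eqref{e:region} say exactly that $z_2\le1$ and $w_3\le1/D$. On $[z_1,1]$, the function $w(z)$ increases from $w_1$ to $w_0$. Thus $w_1<w_2\le w_0$, and $t(z)\ge N_0$ on this interval. Write $t_l=1/w_l-D$ for $l=1,2,3$.

\emph{Step 1: reduce the amplitude.} Integrating \eqref{e:path} over $[z_1,1]$ gives
\begin{align}\label{e:s1}
\phi(1)\le\phi(z_1)-\tfrac12\log z_1+(1-z_1)\frac{Q-Q_0}{2s}+\int_{z_1}^1\frac{\theta(w(z))}{2sz^2}\,dz .
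\end{align}

\emph{Step 2: bound $\phi(z_1)$ with a genie.} Let $N_1,N_2$ be zero-mean jointly Gaussian vectors, independent of $(X,G,V)$. Their coordinate pairs are i.i.d., with variances $t_1,t_2$ and covariance $-D$. Such vectors exist because
\[
t_1t_2-D^2=\frac{1-Dw_3}{w_1w_2}\ge0 .
\]
Let $A=G+N_2$ and $B=z_1X+G+N_1$. Since $X$ is independent of $(G,N_1,N_2)$ given $V$, data processing gives
\begin{align}\label{e:genie}
n\phi(z_1)=h(B|V)\le h(B|A,V)+I(A;G+N_1|V).
\end{align}

Consider the second term. The vector $N_3=(w_1N_1+w_2N_2)/w_3$ has variance $t_3$ per coordinate. It is independent of $N_1-N_2$, which has variance $1/w_1+1/w_2=w_3/(w_1w_2)$ per coordinate. The linear map from $(G+N_1,A)$ to $(G+N_3,N_1-N_2)$ preserves volume. Therefore
\begin{align}\label{e:info}
\tfrac1nI(A;G+N_1|V)&=\mathsf h(t_1)+\mathsf h(t_2)-\mathsf h(t_3)-\tfrac12\log\frac{2\pi e\,w_3}{w_1w_2}\nonumber\\
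&=\Psi(w_1)+\Psi(w_2)-\Psi(w_3).
\end{align}

For the first term, let $\rho$ be the score of $A$ given $V$. The covariance of $N_1-N_2$ with $N_2$ is $-1/w_2$ per coordinate. Gaussian integration by parts therefore gives $\E\langle N_1-N_2,\rho\rangle=nj(t_2)/w_2$. Both $N_1-N_2$ and $\rho$ have zero mean given $(X,V)$, so they are orthogonal to $X$. Hence
\begin{align*}
\tfrac1n\E\|B-A-\rho/w_2\|^2&=z_1^2Q+\frac1{w_1}+\frac1{w_2}-\frac{j(t_2)}{w_2^2}\\
&=sz_1+z_1^2(Q-Q_0)-\theta(w_2).
\end{align*}
The vector $A+\rho/w_2$ is a function of $(A,V)$. The Gaussian entropy bound, the inequality $\log(1+u)\le u$, and $1/(2sz_1)=m$ now give
\begin{align}\label{e:est}
\tfrac1nh(B|A,V)\le\tfrac12\log(2\pi e\,sz_1)+z_1\frac{Q-Q_0}{2s}-m\,\theta(w_2).
\end{align}

\emph{Step 3: combine.} Insert \eqref{e:genie}--\eqref{e:est} in \eqref{e:s1}, subtract $\mathsf h(N_0)=\frac12\log(2\pi e/w_0)+\Psi(w_0)$, and use $\Psi'=-\theta/2$. The result is
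\begin{align}\label{e:comb}
\phi(1)-\mathsf h(N_0)\le\C\Big(\frac{Q_0}{N_0+D}\Big)+\frac{Q-Q_0}{2s}+\frac{\Lambda_1+\Lambda_2}{2},
\end{align}
where
\begin{align*}
\Lambda_1&=\int_{z_1}^{z_2}\frac{\theta(w(z))}{sz^2}\,dz+\int_{w_1}^{w_2}\theta(w)\,dw-2m\,\theta(w_2),\\
\Lambda_2&=\int_{z_2}^{1}\frac{\theta(w(z))}{sz^2}\,dz+\int_{w_2}^{w_0}\theta(w)\,dw+\int_{w_2}^{w_3}\theta(w)\,dw .
\end{align*}

In $\Lambda_1$, every argument of $\theta$ is at most $w_2$. The two integrals have total weights $2m/3$ and $4m/3$. Since $\theta$ is nondecreasing, $\Lambda_1\le0$.

In the first two integrals of $\Lambda_2$, every argument is at most $w_0$, so $\theta\le\bar\theta$ there. For the third, note that $w_2\le w_0$ and $w_3\le1/D$. The mean of a nondecreasing function over an interval is nondecreasing in each endpoint. So the mean of $\theta$ over $[w_2,w_3]$ is also at most $\bar\theta$. Consequently,
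\[
\Lambda_2\le\bar\theta\Big[\Big(\frac{4m}3-\frac1s\Big)+\Big(w_0-\frac{16m}3\Big)+4m\Big]=\bar\theta\Big(w_0-\frac1s\Big)=\frac{Q_0\,\bar\theta}{s(D+N_0)} .
\]
Substituting these bounds and \eqref{e:mean} in \eqref{e:comb} proves \eqref{e:tangent}.

\section{Proof of Lemma~\ref{l:dep}}\label{a:dep}
By \eqref{e:mean}, $\bar\theta=0$. Apply Lemma~\ref{l:path} with
\[
Q_0=Q,\qquad k=1/r,\qquad s=N_0+(1+2k)Q.
\]
Since $D=kN_0+k(1+k)Q$, we have $t(k)=0$ and $t(1+k)=N_0$. As $t$ is concave, it is positive on $(k,1+k]$. Moreover, $n\phi(1+k)=h(X+G+Z|V)$, and (F3) gives $\limsup_{z\downarrow k}n\phi(z)\le h(G|V)$.

In the variable $y=1/z$, the function $w(1/y)=y^2/(sy-Q)$ is convex on $[1/(1+k),1/k]$. It therefore lies below its chord $\ell(y)$, which maps that interval affinely onto $[w_0,1/D]$. By monotonicity, $\theta(w(1/y))\le\theta(\ell(y))$.

Integrate \eqref{e:path} over $[z,1+k]$, use this inequality, and let $z\downarrow k$. We obtain
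\[
\tfrac1n\big[h(X+G+Z|V)-h(G|V)\big]\le\tfrac12\log\frac{1+k}{k}+\frac1{2s}\int_{1/(1+k)}^{1/k}\theta(\ell(y))\,dy .
\]
The integral is a multiple of $\bar\theta$ and so vanishes. The remaining term is $\C(r)$.

\end{document}
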